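# The Minimax Risk of Predicting the Number of Unseen Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether more data are worth collecting often depends on how much of them will be new. In the unseen species problem, one observes $n$ draws from an arbitrary discrete distribution and predicts the number of new symbols in $m=tn$ further draws. For $t>1$, the minimax risk was known only up to powers of $\log n$, and the longest predictable horizon only up to a constant factor. We close both gaps. Uniformly over $t$ bounded below by a constant larger than one, the normalized minimax mean squared error has the exact order
$$\Big(1+\frac{\log n}{1+t}\Big)^{-3}\Big(\frac{\log n}{n}\Big)^{2/(1+t)},$$
and an explicit estimator attains it. When $n\log n/m\to a$, the risk converges to $\Psi(a)^2$, where $\Psi(a)$ is the error of best uniform approximation of $(1-e^{-u^2})/u^2$ by entire functions of exponential type $2\sqrt a$. This gives the exact constant in the $n\log n$ prediction horizon at every accuracy level.

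## 1 Introduction

Many data sources in machine learning have more possible outcomes than a sample can reveal. Examples include the words of a language, the distinct outputs of a generative model, and the failure modes of a deployed system. Before paying for a larger sample, one would like to know how many new outcomes it will contain.

This is the *unseen species problem* [6, 8]. Let $X_1,X_2,\dots$ be independent draws from an unknown distribution $p$ on $\mathbb N$, and let $S_k$ be the number of distinct values among the first $k$. From $X_1,\dots,X_n$, we wish to predict $U=S_{n+m}-S_n$. The normalized minimax risk is
$$R(n,m):=\inf_{\hat U}\sup_p\ \mathbb E\Big(\frac{\hat U-U}{m}\Big)^2 .$$

The difficulty depends on the extrapolation ratio $t=m/n$. For fixed $t\le1$, the risk has order $1/n$. For $t>1$, prediction becomes a problem of analytic continuation from noisy data. Orlitsky, Suresh and Wu [10] showed that it remains possible until $m$ has order $n\log n$, but their bounds do not identify the constant. Polyanskiy and Wu [11] showed that for fixed $t>1$ the risk is $n^{-2/(1+t)}$ up to logarithmic factors, but their bounds do not identify those factors.

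Our results are as follows.

- We determine the order of $R(n,m)$ for all $t\ge t_0>1$, with constants depending only on $t_0$ (Theorems 3.2 and 3.3). For fixed $t$, it is $n^{-2/(1+t)}(\log n)^{2/(1+t)-3}$. The sample size is fixed, and $t$ may grow with $n$ at any rate.

- We find the exact limit of the minimax risk, over all estimators, when $m$ has order $n\log n$ (Theorem 3.5). The largest horizon with risk at most $\delta$ is then $(1+o(1))\,n\log n/a_\delta$, where $\Psi(a_\delta)^2=\delta$ (Corollary 3.7).

- The sharp logarithmic factor comes from two constructions.
  1. The estimator uses a filter with two prescribed zeros. One reduces the bias from very rare species. The other removes a degenerate stationary point that would inflate the variance.
  2. The lower bound uses a perturbation whose Bessel transform lies in a short interval. Its effect on the observed counts is a sequence of Laguerre coefficients, which we bound without logarithmic loss.

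### 1.1 Related Work

**Predicting Unseen Species.** Good and Toulmin [8] gave an estimator that works for $t\le1$, and Efron and Thisted [4] smoothed it for larger $t$. Orlitsky, Suresh and Wu [10] proved an upper bound of order $n^{-\log_3(1+2/t)}$ and a lower bound of order $n^{-c/t}$. Valiant and Valiant [15] also obtained extrapolation to order $n\log n$. Polyanskiy and Wu [11] found the exponent $2/(1+t)$ for fixed $t>1$, using an estimator defined by a linear program. More recently, Eriksson [5] showed that for $t\le1$ the Good–Toulmin estimator is minimax within a factor $1+t$.

**Missing Mass.** The conditional mean of $U$ for $m=1$ is the missing mass [7]. Rajaraman, Thangaraj and Suresh [12] asked for its exact minimax risk, and the leading constant was recently determined in [17]. Yi and You [18] obtained sharp rates for the mass of the symbols seen a given number of times, by filtering the Good–Turing coefficients. These problems do not require extrapolation beyond the sample size.

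**Approximation and Duality.** Pairing best polynomial approximation with moment-matching priors is an established method in functional estimation [9, 3, 16]. Cai and Low [3] used it to obtain a sharp minimax constant in a Gaussian model. Theorem 3.5 follows this pattern, with band-limited functions in place of polynomials.

**Analytic Tools.** The closest work is [11]. It relates the problem to a Laplace transform that is bounded on a half-plane and small on a tangent disc, and it uses the three-lines theorem and transforms of the form $e^{-a/s}$. We work in the same geometry. Our contour integral is a version of the classical Carleman formula for analytic continuation [1]. Bessel functions also appear in the bias analysis of [10].

### 1.2 Notation

Throughout,
$$M=n+m,\qquad \theta=\frac nM=\frac1{1+t},\qquad \ell=\log n,\qquad \Lambda=\log(n/\ell).$$
We write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ for the Poisson probabilities, $L_j$ for the Laguerre polynomials, and $J_r$ for the Bessel functions. The total variation norm of a signed measure is $\|\sigma\|$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the number $t_0$ in Condition 3.1, as do the constants implicit in $\asymp$.

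## 2 Formulation

Since $S_n$ is observed, predicting $U$ is the same as predicting $S_M$. Let $\varphi(x)=(1-e^{-x})/x$, with $\varphi(0)=1$, and define
$$T(p):=\frac1M\sum_i\big(1-e^{-Mp_i}\big)=\sum_ip_i\,\varphi(Mp_i)\in[0,1].$$
The ratio $S_M/M$ is within $2/\sqrt M$ of $T(p)$ in root mean square (Lemma A.1). It therefore suffices to study
$$R_T(n,m):=\inf_{\hat T}\sup_p\ \mathbb E\big(\hat T-T(p)\big)^2 .$$

### 2.1 Motivation

Suppose that the sample size is Poisson with mean $\nu\approx n$, and let $\vartheta=\nu/M$. A species with $Mp_i=x$ then has a count $N\sim\mathrm{Poisson}(\vartheta x)$. The Good–Toulmin estimator uses the identity $\mathbb E(1-1/\vartheta)^N=e^{-x}$. Its coefficients grow exponentially when $\vartheta<1/2$.

To separate the stable part of this estimator from the unstable part, write
$$e^{-x}=\int_0^\infty e^{-v}J_0(2\sqrt{vx})\,dv .$$
The component $J_0(2\sqrt{vx})$ has the unbiased estimator $L_N(v/\vartheta)$, whose square is at most $e^{v/\vartheta}$. This suggests that $n$ observations reveal the components with $v<\vartheta\log n$ and no others. As functions of $u=\sqrt x$, these components have frequencies at most $2\sqrt{\vartheta\log n}$. Our theorems make this picture precise.

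### 2.2 Estimating the Number of Unseen Species

For $\vartheta<1/2$, define the entire function
$$K(z):=\frac{1-2\vartheta z}{1-2\vartheta}\cdot\frac{(1-e^{-z})^5}{(1-e^{-1})^5\,z^3}.$$
It satisfies $K(1)=1$, has a double zero at $0$, and vanishes at $1/(2\vartheta)$. Given a cutoff $a$, set
$$h(j):=1-\beta_j,\qquad 
\beta_j:=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/(2\vartheta)}\Big(1-\frac1{\vartheta z}\Big)^je^{a(z-1)}\frac{K(z)}{z-1}\,dz. \tag{1}$$
Vertical lines are oriented upward. On this line, $|1-1/(\vartheta z)|=1$. The integral therefore converges absolutely, and it is real by conjugate symmetry.

> **Algorithm 1: Prediction of the number of unseen species**
>
> **Input:** observations $X_1,\dots,X_n$ and a horizon $m>n$.
>
> **Step 1: Choose the cutoff.** Set $\nu=n-n^{2/3}$, $\vartheta=\nu/M$ and $a=\vartheta\Lambda$. If $a<10$, set $\hat T=1/2$ and go to Step 4.
>
> **Step 2: Subsample.** Draw $\tilde N\sim\mathrm{Poisson}(\nu)$ independently of the data. If $\tilde N>n$, set $\hat T=1/2$ and go to Step 4. Otherwise, let $N_i$ be the count of symbol $i$ in $X_1,\dots,X_{\tilde N}$.
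>
> **Step 3: Estimate.** With $h$ from (1), let $\hat T$ be the projection of $M^{-1}\sum_{i:N_i\ge1}h(N_i)$ onto $[0,1]$.
>
> **Step 4: Predict.** Return $\hat U=M\hat T-S_n$.

**Remark 2.1 (Coefficients).** For $a\ge10$, the contour in (1) can be closed to the left. Thus $\beta_j$ is the Good–Toulmin coefficient $(1-1/\vartheta)^j$ plus a residue at zero, which is a finite power series computation. Averaging the output over $\tilde N$ removes the randomization without increasing the risk.

## 3 Theoretical Analysis

### 3.1 Minimax Rate

We place no restriction on $p$. Our only condition keeps $t$ away from the transition at one.

**Condition 3.1 (Extrapolation).** For a fixed $t_0>1$, we have $m\ge t_0n$. Equivalently, $\theta\le\theta_0:=1/(1+t_0)<1/2$.

Define
$$\rho(n,m):=(1+\theta\log n)^{-3}\Big(\frac{\log n}{n}\Big)^{2\theta}.$$

**Theorem 3.2 (Risk of the estimator).** *There are $C$ and $n_0$, depending only on $t_0$, such that for all $n\ge n_0$ and all $m$ satisfying Condition 3.1, the output of Algorithm 1 obeys*
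$$\sup_p\ \mathbb E\Big(\frac{\hat U-U}{m}\Big)^2\le C\rho(n,m).$$

No estimator improves on this by more than a constant factor.

**Theorem 3.3 (Minimax lower bound).** *There are $c>0$ and $n_0$, depending only on $t_0$, such that for all $n\ge n_0$ and all $m$ satisfying Condition 3.1,*
$$R(n,m)\ge c\,\rho(n,m).$$

The proofs are in Sections A.2 and A.3. With cutoff $a$, the estimator has bias $O(a^{-3/2}e^{-a})$. The lower bound hides a change of the same size in $T(p)$.

**Remark 3.4 (The logarithmic factor).** For fixed $t>1$, the power of $\log n$ lies strictly between $-3$ and $-2$. We recall the lower bound in the preprint [11] being displayed with a factor $\log^{-2}n$. Theorem 3.2 is compatible with that factor for the root risk, but excludes it for the squared risk. Our proofs use neither bound from [11].

### 3.2 Limiting Risk and Prediction Horizon

Let $\mathcal B_\tau$ be the space of entire functions of exponential type at most $\tau$ that are real and bounded on $\mathbb R$. The space $\mathcal B_0$ consists of the constants. For $a\ge0$, define
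$$\Psi(a):=\inf_{g\in\mathcal B_{2\sqrt a}}\ \sup_{u\in\mathbb R}\Big|\frac{1-e^{-u^2}}{u^2}-g(u)\Big| .$$

**Theorem 3.5 (Limiting minimax risk).** *If $n\to\infty$ and $n\log n/m\to a\in[0,\infty)$, then $R(n,m)\to\Psi(a)^2$.*

The proof is in Section A.4. To invert this limit, we need the following properties.

**Proposition 3.6.** *The function $\Psi$ is continuous and strictly decreasing on $[0,\infty)$, with $\Psi(0)=1/2$. Moreover, $\Psi(a)\asymp(1+a)^{-3/2}e^{-a}$, with absolute constants.*

Hence each $\delta\in(0,1/4)$ determines a unique $a_\delta>0$ with $\Psi(a_\delta)^2=\delta$. Larger values of $\delta$ are trivial, since $\hat U=m/2$ always has risk at most $1/4$.

**Corollary 3.7 (Exact prediction horizon).** *For every $\delta\in(0,1/4)$,*
$$\lim_{n\to\infty}\frac{\sup\{m:R(n,m)\le\delta\}}{n\log n}=\frac1{a_\delta}.$$
*As $\delta\to0$, we have $a_\delta=\frac12\log\frac1\delta-\frac32\log\log\frac1\delta+O(1)$.*

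Both statements are proved in Section A.5.

## 4 Discussion

Together with the known rate for $t\le1$, our results give the exact order of the minimax risk at every fixed extrapolation ratio. They also give its order at every growing ratio, and its exact limit when $m$ is at least of order $n\log n$.

We have not determined the leading constant when $t=o(\log n)$, or the rate when $t\downarrow1$ with $n$. The function $\Psi$ is characterized by an approximation problem, and we do not have a closed form for it. The numerical constants in Algorithm 1 were chosen to keep the proofs short, and we have not evaluated the estimator empirically.

## A Proofs

Section A.1 collects classical identities and three reductions. Sections A.2 and A.3 establish the minimax rate. Sections A.4 and A.5 treat the limiting risk. Throughout, $n$ is sufficiently large.

### A.1 Preliminary Calculations

#### A.1.1 Classical Facts

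For $u,\lambda\ge0$, the Laguerre polynomials satisfy [14, Chapters 5 and 7]
$$\sum_{j\ge0}\pi_j(\lambda)L_j(u)=J_0(2\sqrt{u\lambda}),\qquad |L_j(u)|\le e^{u/2}, \tag{2}$$
$$\int_0^\infty\pi_j(\lambda)J_0(2\sqrt{u\lambda})\,d\lambda=e^{-u}L_j(u),\qquad
\int_0^\infty e^{-u}L_j(u)J_0(2\sqrt{u\lambda})\,du=\pi_j(\lambda). \tag{3}$$
The functions $e^{-u/2}L_j(u)$ are orthonormal on $(0,\infty)$. They are eigenfunctions, with eigenvalues $j+\frac12$, of the operator
$$\mathcal L\psi=-(u\psi')'+u\psi/4 .$$

For the Bessel functions, we use $|J_0|\le1$ and $|J_r(y)|\le C_ry^{-1/2}$ for $y>0$. We also use the Laplace transform
$$z\int_0^\infty e^{-vz}J_0(2\sqrt{vx})\,dv=e^{-x/z},\qquad \operatorname{Re}z>0, \tag{4}$$
and two identities that follow from the power series:
$$\partial_v^3J_0(2\sqrt{vx})=-(x/v)^{3/2}J_3(2\sqrt{vx}),\qquad 
\partial_v^6\big[(v/x)^3J_6(2\sqrt{vx})\big]=J_0(2\sqrt{vx}). \tag{5}$$

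Van der Corput's lemma [13, Chapter VIII] states the following. If $\omega$ is real and smooth with $|\omega''|\ge\lambda>0$ on a bounded interval $I$, and $\Gamma$ is continuously differentiable, then
$$\Big|\int_Ie^{\mathrm i\omega}\,\Gamma\Big|\le C\lambda^{-1/2}\Big(\sup_I|\Gamma|+\int_I|\Gamma'|\Big), \tag{6}$$
with an absolute constant $C$.

Finally, let $\vartheta=(n\pm n^{2/3})/M$. Then $\vartheta\asymp\theta$, $\Lambda\asymp\ell$ and $|\vartheta-\theta|\Lambda\le C$. Also $\rho\ge(1+\ell)^{-3}n^{-2\theta_0}$ under Condition 3.1. Hence, uniformly in $m$,
$$(1+\vartheta\Lambda)^{-3}e^{-2\vartheta\Lambda}\asymp\rho,\qquad \ell/n=o(\rho). \tag{7}$$

#### A.1.2 Reductions

**Lemma A.1.** *If $\hat U=M\hat T-S_n$, then for every $p$,*
$$\Big|\,M^{-1}\|\hat U-U\|_{L^2}-\|\hat T-T(p)\|_{L^2}\Big|\le2/\sqrt M.$$
*In particular, $|(m/M)\sqrt R-\sqrt{R_T}|\le2/\sqrt M$.*

*Proof.* We have $(\hat U-U)/M=\hat T-S_M/M$. Changing one draw changes $S_M$ by at most one, so $\operatorname{Var}S_M\le M$ by the Efron–Stein inequality. Moreover,
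$$0\le e^{-Mp_i}-(1-p_i)^M\le Mp_i^2e^{-Mp_i}\le p_i,$$
so $|\mathbb ES_M-MT(p)|\le1$. The triangle inequality gives the first claim. The second follows because $\hat T\mapsto\hat U$ is a bijection between estimators. ∎

**Lemma A.2 (Linear estimators).** *Let $\nu=n-n^{2/3}$ and $\vartheta=\nu/M$. Let $h$ be any sequence with $h(0)=0$ and $V:=\sup_{j\ge1}h(j)^2/j<\infty$. Steps 2 and 3 of Algorithm 1, run with this $h$, give*
$$\sup_p\mathbb E(\hat T-T(p))^2\le\sup_{x>0}\Big|\frac1x\sum_jh(j)\pi_j(\vartheta x)-\varphi(x)\Big|^2+\frac Vn+e^{-n^{1/3}/2}.$$

*Proof.* Define $N_i$ from the first $\tilde N$ terms of the infinite sample, even when $\tilde N>n$. These counts are independent Poisson variables with means $\vartheta x_i$, where $x_i=Mp_i$.

Since $\sum_ix_i=M$, the squared bias of $M^{-1}\sum_ih(N_i)$ is at most the first term. Its variance is at most $M^{-2}V\sum_i\mathbb EN_i=V\nu/M^2\le V/n$. Projection onto $[0,1]$ does not increase the error. The last term bounds $\mathbb P(\tilde N>n)$, by the Poisson Chernoff bound. ∎

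For the lower bounds, we take $\nu=n+n^{2/3}$ and $\vartheta=\nu/M\le1$. For a finite signed measure $\sigma$ on $[0,\infty)$, write
$$q_j(\sigma):=\int\pi_j(\vartheta x)\,\sigma(dx).$$

**Lemma A.3 (Two priors).** *Let $\varepsilon\in(0,1)$, and let $\sigma$ have total mass zero and $\|\sigma\|\le2(1-\varepsilon)$. Put*
$$B=\ell+\vartheta\int x\,|\sigma|(dx),\qquad 
H^2=\frac{\nu}{\varepsilon\ell^2}\sum_{j\ge0}\frac{(\ell+j+1)^3}{j+1}\,q_j(\sigma)^2 .$$
*Then*
$$\sqrt{R_T}\ge\frac12\Big|\int\varphi\,d\sigma\Big|\,\big(1-H-8Bn^{-1/3}\big)_+^{1/2}-2\sqrt{B/n}.$$

*Proof.* **A common background.** Let $\mu_0$ be the law of $\lambda/\vartheta$, where $\lambda$ has density $2\ell^2/(\ell+\lambda)^3$ on $(0,\infty)$. This density is convex and has mean $\ell$. As a function of $\lambda$, $\pi_j$ is a probability density with mean $j+1$. Jensen's inequality therefore gives
$$q_j(\mu_0)\ge\frac{2\ell^2}{(\ell+j+1)^3}.$$

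Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Define the probability measures
$$\mu_\pm=\sigma_\pm+(1-\|\sigma\|/2)\mu_0 .$$
They satisfy $\mu_+-\mu_-=\sigma$, $\vartheta\int x\,d\mu_\pm\le B$, and
$$\nu\sum_{j\ge0}\frac{(q_j(\mu_+)-q_j(\mu_-))^2}{(j+1)(q_j(\mu_+)+q_j(\mu_-))}\le H^2. \tag{8}$$

Translating both measures by $\zeta>0$ changes each sequence $(q_j(\mu_\pm))_j$ by at most $2\zeta$ in $\ell_1$ norm. The map $(x,y)\mapsto(x-y)^2/(x+y)$ is Lipschitz on the positive quadrant. Thus the left side of (8), the first moments and the integrals of $\varphi$ all converge as $\zeta\to0$. We may therefore assume that $\mu_\pm$ are supported away from zero.

**The priors.** Fix $\mu\in\{\mu_+,\mu_-\}$. Let $(x_i)$ be a Poisson point process with the finite intensity $M\mu(dx)/x$. Put
$$W=\frac1M\sum_ix_i,\qquad Y=\frac1M\sum_i(1-e^{-x_i}),\qquad p_i=\frac{x_i}{MW}.$$
If there are no points, let $p$ be a point mass. Name the species by a uniformly random injection into $\{1,\dots,Q\}$. If there are more than $Q$ points, name them arbitrarily. The probability of this event vanishes as $Q\to\infty$.

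Campbell's formula gives
$$\mathbb EW=1,\qquad \operatorname{Var}W\le B/\nu,\qquad \mathbb EY=\int\varphi\,d\mu,\qquad \operatorname{Var}Y\le1/M.$$
Since $1-e^{-x}$ is $1$-Lipschitz, $|T(p)-Y|\le|W-1|$. Hence
$$\Big\|T(p)-\int\varphi\,d\mu\Big\|_{L^2}\le2\sqrt{B/n}. \tag{9}$$

**The observations.** Given the points, draw $\tilde N\sim\mathrm{Poisson}(\nu W)$ independently of an infinite sample from $p$. The counts $N_i$ in the first $\tilde N$ draws are conditionally independent Poisson variables with means $\vartheta x_i$. Since $\mathbb E\tilde N=\nu$ and $\operatorname{Var}\tilde N\le\nu(1+B)$, Chebyshev's inequality gives $\mathbb P(\tilde N<n)\le4Bn^{-1/3}$.

By Poisson marking, the numbers $\Phi_j=\#\{i:N_i=j\}$, $j\ge1$, are independent Poisson variables with means $\nu q_{j-1}(\mu)/j$. Two products of Poisson laws with means $(\alpha_j)$ and $(\alpha_j')$ have Hellinger affinity $\exp\{-\frac12\sum_j(\sqrt{\alpha_j}-\sqrt{\alpha_j'})^2\}$. Their squared total variation distance is thus at most $\sum_j(\alpha_j-\alpha_j')^2/(\alpha_j+\alpha_j')$. By (8), the two laws of $(\Phi_j)$ are within distance $H$.

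When there are at most $Q$ points, $X_1,\dots,X_{\tilde N}$ can be generated from $(\Phi_j)$ by choosing random distinct names and a random order. This procedure does not depend on $\mu$. The two laws of $X_1,\dots,X_n$ therefore have total variation distance
$$d\le H+8Bn^{-1/3}+o(1)\qquad\text{as }Q\to\infty.$$

**Conclusion.** Let $T_\pm=\int\varphi\,d\mu_\pm$. Every estimate satisfies
$$(\hat T-T_+)^2+(\hat T-T_-)^2\ge(T_+-T_-)^2/2.$$
Integrating against the common part of the two laws gives
$$\max_\pm\mathbb E_\pm(\hat T-T_\pm)^2\ge(T_+-T_-)^2(1-d)/4.$$
Apply (9) and the triangle inequality, and let $Q\to\infty$. ∎

### A.2 Proof of Theorem 3.2

Here $\nu=n-n^{2/3}$, $\vartheta=\nu/M\le\theta_0$ and $a=\vartheta\Lambda$. If $a<10$, then $\rho\ge c$ by (7), and the claim follows from Lemma A.1. Assume from now on that $a\ge10$.

#### A.2.1 Bias

**Lemma A.4.** *The sequence (1) satisfies $h(0)=0$ and, for all $x>0$,*
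$$\Big|\sum_jh(j)\pi_j(\vartheta x)-(1-e^{-x})\Big|\le Cx\,a^{-3/2}e^{-a}.$$

*Proof.* We have $\sum_j\pi_j(\vartheta x)(1-1/(\vartheta z))^j=e^{-x/z}$. Sum under the integral in (1), and move the contour to $\operatorname{Re}z=1/2$. This is allowed because $|e^{-x/z}|\le1$ and $K(z)/(z-1)=O(|z|^{-3})$ in the intervening strip. The only pole crossed is $z=1$, so
$$\sum_j\beta_j\pi_j(\vartheta x)=e^{-x}+e^{-a}I(x),\qquad 
I(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}e^{az-x/z}\frac{K(z)}{z-1}\,dz. \tag{10}$$

Define
$$k(u)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}e^{-uz}F(z)\,dz,\qquad F(z)=\frac{K(z)}{z^2(z-1)}.$$
On this line, $|F(z)|\le C|z|^{-5}$. Thus $k$ is three times continuously differentiable, and $|k^{(r)}(u)|\le Ce^{-u/2}$ for $0\le r\le3$.

The double zero of $K$ makes $F$ holomorphic on $\operatorname{Re}z\le1/2$. In that half-plane, $e^{5z}F(z)=O(|z|^{-5})$. Closing the contour to the left shows that $k(u)=0$ for $u\le-5$.

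Substitute (4) into $I(x)$ and apply Fubini's theorem. Then integrate by parts three times, using (5). This gives
$$I(x)=-\int_0^\infty J_0(2\sqrt{vx})\,k'''(v-a)\,dv=-\int_0^\infty(x/v)^{3/2}J_3(2\sqrt{vx})\,k(v-a)\,dv .$$
In particular $I(0)=0$, so $\beta_0=1$ by (10), and $h(0)=0$.

Both integrands vanish unless $v\ge a-5\ge a/2$. The $L^1$ norms of $k$ and $k'''$ are at most $C$. The two representations and the Bessel bound now yield
$$|I(x)|\le C(ax)^{-1/4}\min\{1,(x/a)^{3/2}\}\le C(ax)^{-1/4}(x/a)^{5/4}=Cx\,a^{-3/2}.$$
Together with (10), this proves the lemma. ∎

#### A.2.2 Variance

**Lemma A.5.** *For every $j\ge1$, we have $\beta_j^2/j\le Ce^{\Lambda-2a}\Lambda^{-2}$.*

*Proof.* The substitution $w=\vartheta z$ turns (1) into
$$\beta_j=\frac{e^{-a}}{2\pi\mathrm i}\int_{\operatorname{Re}w=1/2}(1-1/w)^je^{\Lambda w}G(w)\,dw,$$
where
$$G(w)=\frac{\vartheta^3}{(1-2\vartheta)(1-e^{-1})^5}\cdot\frac{(1-2w)(1-e^{-w/\vartheta})^5}{w^3(w-\vartheta)} .$$
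For $w=\frac12+\mathrm iy$, we have $1-1/w=-e^{-2\mathrm i\arctan2y}$. Set $\Gamma(y)=G(\frac12+\mathrm iy)$ and $\omega(y)=\Lambda y-2j\arctan2y$. Then
$$|\beta_j|=\frac{e^{\Lambda/2-a}}{2\pi}\Big|\int_{\mathbb R}e^{\mathrm i\omega(y)}\Gamma(y)\,dy\Big|,\qquad 
\omega''(y)=\frac{32jy}{(1+4y^2)^2}.$$

Since $\vartheta\le\theta_0$ and $\vartheta^{-1}e^{-1/(2\vartheta)}\le C$,
$$|\Gamma(y)|\le C|y|(1+|y|)^{-4},\qquad|\Gamma'(y)|\le C(1+|y|)^{-3}.$$
The factor $|y|$ comes from the zero of $K$ at $1/(2\vartheta)$, and it compensates for $\omega''(0)=0$. By (6), each of the intervals $\pm[s,2s]$ contributes at most
$$C\,\frac{(1+s)^2}{\sqrt{js}}\cdot\frac{s}{(1+s)^3}=\frac{C}{\sqrt j}\cdot\frac{\sqrt s}{1+s}$$
to the integral. Summing over $s=2^r$, $r\in\mathbb Z$, gives
$$|\beta_j|\le Ce^{\Lambda/2-a}j^{-1/2}. \tag{11}$$

For small $j$, move the contour instead to $\operatorname{Re}w=s_0:=(\theta_0+\frac12)/2\in(\frac14,\frac12)$. No pole is crossed. On the new line, $|1-1/w|\le5$ and $\int|G|\le C$. Therefore $|\beta_j|\le C5^je^{s_0\Lambda-a}$.

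Let $\gamma=(\frac12-s_0)/(2\log5)$. For $j\le\gamma\Lambda$, the last bound gives
$$|\beta_j|\le Ce^{\Lambda/2-a}e^{-(1/2-s_0)\Lambda/2}\le Ce^{\Lambda/2-a}/\Lambda .$$
For $j>\gamma\Lambda$, the claim follows from (11). ∎

We can now finish the proof. Since $e^\Lambda=n/\ell$ and $a\le\Lambda\le\ell$, Lemmas A.2, A.4 and A.5 give
$$\sup_p\mathbb E(\hat T-T(p))^2\le Ca^{-3}e^{-2a}+\frac{Ce^{-2a}}{\ell\Lambda^2}+\frac Cn\le Ca^{-3}e^{-2a}+\frac Cn .$$
This is at most $C\rho$ by (7). Lemma A.1 and $M/m\le2$ complete the proof of Theorem 3.2. ∎

### A.3 Proof of Theorem 3.3

Here $\nu=n+n^{2/3}$ and $\vartheta=\nu/M$. Set
$$a=1+\vartheta\Lambda,\qquad A=a/\vartheta=\Lambda+1/\vartheta .$$

#### A.3.1 The Perturbation

Fix a nonzero smooth function $\kappa\ge0$ supported in $[0,1]$, and define
$$D(x)=\int J_0(2\sqrt{vx})\,\kappa(v-a)\,dv .$$
The integrand is supported on $a\le v\le2a$. Bounding it directly, and also after six integrations by parts using (5), gives
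$$|D(x)|\le C(ax)^{-1/4}\min\{1,(a/x)^3\}.$$
Consequently,
$$\int_0^\infty x^r|D(x)|\,dx\le Ca^{r+1/2},\qquad r=0,1,2. \tag{12}$$

By (4), with the roles of $v$ and $x$ exchanged,
$$\int_0^\infty e^{-sx}D(x)\,dx=\frac1s\int e^{-v/s}\kappa(v-a)\,dv,\qquad s>0.$$
The right side is $o(s)$ as $s\downarrow0$. By (12) and dominated convergence, $\int D=\int xD=0$. Taking $s=1$ then gives
$$\int_0^\infty(1-e^{-x})D(x)\,dx=-c_\kappa e^{-a},\qquad c_\kappa=\int e^{-u}\kappa(u)\,du>0 .$$

For a small constant $\eta>0$, let
$$\sigma(dx)=\eta\,a^{-3/2}\,xD(x)\,dx.$$
This measure has total mass zero, and $\|\sigma\|\le C\eta\le1$ by (12). Lemma A.3 applies with $\varepsilon=1/2$, and
$$\Big|\int\varphi\,d\sigma\Big|=c_\kappa\eta\,a^{-3/2}e^{-a},\qquad B\le\ell+C\vartheta a\le C\ell. \tag{13}$$

#### A.3.2 Its Effect on the Counts

Let $d_j=\int\pi_j(\vartheta x)D(x)\,dx$. Since $\vartheta x\,\pi_j(\vartheta x)=(j+1)\pi_{j+1}(\vartheta x)$,
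$$q_j(\sigma)=\eta\,a^{-3/2}\vartheta^{-1}(j+1)\,d_{j+1}. \tag{14}$$
The first identity in (3), with $\lambda=\vartheta x$ and $v=\vartheta u$, shows that
$$d_j=\int_0^\infty e^{-u/2}L_j(u)\,\psi(u)\,du,\qquad\psi(u)=e^{-u/2}\kappa(\vartheta u-a).$$

The smooth function $\psi$ is supported in $[A,2A]$. Its derivatives of order at most four are bounded by $Ce^{-u/2}$, because $\vartheta\le1$. Hence
$$\int\psi^2\le Ce^{-A},\qquad \int(\mathcal L^2\psi)^2\le CA^4e^{-A}.$$
Integration by parts shows that $\mathcal L^2\psi$ has Laguerre coefficients $(j+\frac12)^2d_j$. Bessel's inequality and $\ell\le CA$ give
$$\sum_{j\ge0}(\ell+j)^4d_j^2\le CA^4e^{-A}.$$

Insert (14) and this bound into the definition of $H$. Using $a=\vartheta A$ and $e^{-A}=(\ell/n)e^{-1/\vartheta}$, we find
$$H^2\le C\,\frac n{\ell^2}\cdot\frac{\eta^2}{a^3\vartheta^2}\cdot A^4e^{-A}
=C\eta^2\,\frac A\ell\,\vartheta^{-5}e^{-1/\vartheta}\le C\eta^2 .$$
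The last step uses $A/\ell\le1+1/\vartheta$.

Choose $\eta$ so that $H\le1/2$. Lemma A.3 and (13) yield
$$\sqrt{R_T}\ge c\,a^{-3/2}e^{-a}-C\sqrt{\ell/n}.$$
By (7), the right side is at least $c\sqrt\rho$ for $n\ge n_0$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.5

Constants in this section may depend on the fixed functions and parameters chosen below, but not on $n$ or $m$.

#### A.4.1 The Approximation Problem

Write $f(u)=\varphi(u^2)$ and $\operatorname{err}(\tau)=\inf_{g\in\mathcal B_\tau}\|f-g\|_\infty$, so that $\Psi(a)=\operatorname{err}(2\sqrt a)$. Let $\mathcal S_\tau\subset\mathcal B_\tau$ consist of the real Schwartz functions whose Fourier transform is supported in $[-\tau,\tau]$.

Every $g\in\mathcal B_\tau$ satisfies $|g(z)|\le\|g\|_\infty e^{\tau|\operatorname{Im}z|}$ and Bernstein's inequality $\|g'\|_\infty\le\tau\|g\|_\infty$ [2]. By the first bound and Montel's theorem, the infimum defining $\operatorname{err}(\tau)$ is attained.

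Fix $\chi\in\mathcal S_1$ with $0\le\chi\le1=\chi(0)$. For example, take the squared Fourier transform of a smooth even probability density supported in $[-\frac12,\frac12]$. Put $\chi_\zeta(u)=\chi(\zeta u)$. Bernstein's inequality and the Paley–Wiener theorem give
$$g\in\mathcal B_\tau\quad\Longrightarrow\quad g\chi_\zeta\in\mathcal S_{\tau+\zeta}. \tag{15}$$

**Lemma A.6.** *The function $\operatorname{err}$ is continuous on $[0,\infty)$, and $\operatorname{err}(0)=1/2$. For each $\tau>0$:*

1. *$\operatorname{err}(\tau)=\inf_{g\in\mathcal S_\tau}\|f-g\|_\infty$.*
2. *There is a signed measure $\sigma_\tau$ on $\mathbb R$ that annihilates $\mathcal S_\tau$ and satisfies $\|\sigma_\tau\|\le1$ and $\int f\,d\sigma_\tau=\operatorname{err}(\tau)$.*

*Proof.* For $\tau>0$, $\operatorname{err}(\tau)$ is the distance from $f(\cdot/\tau)$ to $\mathcal B_1$. This is continuous in $\tau$, because $f$ is continuous and vanishes at infinity.

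The constant $1/2$ shows that $\operatorname{err}\le1/2$, so a best approximant has norm at most $3/2$. Bernstein's inequality then gives, for every $u$,
$$2\operatorname{err}(\tau)\ge f(0)-f(u)-\tfrac32\tau|u|.$$
Letting $\tau\to0$ and then $u\to\infty$ proves the claims at zero.

For $\tau'<\tau$, $g\in\mathcal B_{\tau'}$ and small $\zeta$, we have $g\chi_\zeta\in\mathcal S_\tau$ and
$$\|f-g\chi_\zeta\|_\infty\le\|f-g\|_\infty+\|f(1-\chi_\zeta)\|_\infty .$$
Let $\zeta\to0$, take the infimum over $g$, and let $\tau'\uparrow\tau$. This proves part 1. Part 2 follows from part 1 by the Hahn–Banach and Riesz representation theorems in $C_0(\mathbb R)$. ∎

Under the hypothesis of the theorem, $M/m\to1$, and $\vartheta\log n\to a$ for both choices of $\nu$. By Lemma A.1, it suffices to show that $R_T\to\Psi(a)^2$.

#### A.4.2 Upper Bound

If $a=0$, use $\hat T=1/2$. Otherwise, fix $0<b<a$ and $g\in\mathcal S_{2\sqrt b}$. We may take $g$ even, since symmetrizing does not increase $\|f-g\|_\infty$.

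The integrable radial function $\xi\mapsto|\xi|^2g(|\xi|)$ on $\mathbb R^2$ extends to an entire function on $\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\xi_1^2+\xi_2^2}|\le|\operatorname{Im}\xi|$, the extension is bounded by $C|\xi|^2e^{2\sqrt b|\operatorname{Im}\xi|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in the disc of radius $2\sqrt b$.

Fourier inversion in polar coordinates therefore gives a bounded real function $r$ with
$$x\,g(\sqrt x)=\int_0^bJ_0(2\sqrt{vx})\,r(v)\,dv,\qquad x\ge0 .$$
Setting $x=0$ shows that $\int_0^br=0$. Define
$$h(j)=\int_0^bL_j(v/\vartheta)\,r(v)\,dv.$$
Then $h(0)=0$. By (2), we also have $\sum_jh(j)\pi_j(\vartheta x)=xg(\sqrt x)$ and $h(j)^2\le Ce^{b/\vartheta}$. Lemma A.2 gives
$$R_T\le\|f-g\|_\infty^2+Ce^{b/\vartheta}/n+o(1).$$
The middle term is $n^{b/a-1+o(1)}$, which tends to zero. Take the infimum over $g$ and let $b\uparrow a$. By Lemma A.6, $\limsup R_T\le\Psi(a)^2$.

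#### A.4.3 Lower Bound

Fix $b>a$, $\tau>2\sqrt b$, $0<\zeta<\tau-2\sqrt b$ and $\varepsilon\in(0,1)$. Let $\sigma$ be the image of the measure $2(1-\varepsilon)\chi_\zeta\sigma_\tau$ under $u\mapsto u^2$. Then $\|\sigma\|\le2(1-\varepsilon)$, and $|\sigma|$ has finite moments of all orders. Define
$$\tilde\sigma(v)=\int J_0(2\sqrt{vx})\,\sigma(dx),$$
so that $|\tilde\sigma|\le2$.

For $0\le v\le b$, the function $u\mapsto J_0(2\sqrt v\,u)$ belongs to $\mathcal B_{2\sqrt b}$. Hence $\tilde\sigma(v)=0$, by (15). The case $v=0$ shows that $\sigma$ has total mass zero. The second identity in (3) and the bound in (2) give
$$|q_j(\sigma)|=\Big|\int_{b/\vartheta}^\infty e^{-u}L_j(u)\,\tilde\sigma(\vartheta u)\,du\Big|\le4e^{-b/(2\vartheta)}.$$
The moments of $|\sigma|$ and $\vartheta\le1$ also give $|q_j(\sigma)|\le C_r(j+1)^{-r}$ for every $r>0$.

Choose $\gamma\in(0,1)$ with $(1-\gamma)b>a$, and take $r=2/\gamma$. A weighted geometric mean of the two bounds gives
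$$q_j(\sigma)^2\le Ce^{-(1-\gamma)b/\vartheta}(j+1)^{-4}.$$
Since $\ell+j+1\le2\ell(j+1)$, the quantities in Lemma A.3 satisfy
$$H^2\le Cn\ell\,e^{-(1-\gamma)b/\vartheta}\to0,\qquad B=O(\ell).$$
It follows that
$$\liminf\sqrt{R_T}\ge(1-\varepsilon)\Big|\int f\chi_\zeta\,d\sigma_\tau\Big|.$$
Letting $\zeta,\varepsilon\to0$ gives $\liminf\sqrt{R_T}\ge\operatorname{err}(\tau)$. This holds for every $\tau>2\sqrt a$, and continuity completes the proof. ∎

### A.5 Proofs of Proposition 3.6 and Corollary 3.7

*Proof of Proposition 3.6.* Continuity and $\Psi(0)=1/2$ were shown in Lemma A.6. If $n\log n/m\to a$, then $\rho(n,m)\to(1+a)^{-3}e^{-2a}$. The order of $\Psi$ thus follows from Theorems 3.2, 3.3 and 3.5, with $t_0=2$.

The function $\operatorname{err}$ is nonincreasing. Suppose that $\operatorname{err}(\tau)=\operatorname{err}(\tau')=:e_0$ for some $\tau<\tau'$. We have just shown that $e_0>0$. Let $g\in\mathcal B_\tau$ be a best approximant.

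By (15), $\sigma_{\tau'}$ annihilates $g\chi_\zeta$ for small $\zeta$. By dominated convergence, it also annihilates $g$. Hence
$$\int(f-g)\,d\sigma_{\tau'}=e_0=\|f-g\|_\infty .$$
The nonzero measure $\sigma_{\tau'}$ is therefore concentrated on $Z=\{u:|f(u)-g(u)|=e_0\}$, where it has the sign of $f-g$. The entire function $f-g$ is nonconstant, because $f$ is not of exponential type. So $Z$ has no finite accumulation point.

Choose a number $c_0$ with $|c_0|<e_0/2$ such that $c_0-g$ has no zero on $Z$. Since $f$ vanishes at infinity, $c_0-g$ and $f-g$ have the same sign at all but finitely many points of $Z$. Let $P$ be a real polynomial that is negative at the exceptional points and positive on the rest of $Z$. A product of one quadratic for each exceptional point suffices.

For small $\zeta$, the function $P\,(c_0-g)\,\chi_\zeta$ belongs to $\mathcal S_{\tau'}$ and has a strictly positive integral against $\sigma_{\tau'}$. This contradicts Lemma A.6. Hence $\operatorname{err}$, and with it $\Psi$, is strictly decreasing. ∎

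*Proof of Corollary 3.7.* If $a>a_\delta$ and $m=\lfloor n\log n/a\rfloor$, then $R(n,m)\to\Psi(a)^2<\delta$. The lower limit in the corollary is thus at least $1/a_\delta$.

Now let $0<a<a_\delta$. Suppose that, for infinitely many $n$, some $m\ge n\log n/a$ satisfies $R(n,m)\le\delta$. Along a subsequence, $n\log n/m\to a'\in[0,a]$. Theorem 3.5 gives $R(n,m)\to\Psi(a')^2>\delta$, a contradiction. The upper limit is thus at most $1/a_\delta$.

Finally, Proposition 3.6 gives $2a_\delta+3\log(1+a_\delta)=\log(1/\delta)+O(1)$, which implies the stated expansion. ∎
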